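\documentclass[11pt,letterpaper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\def\reals{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spr}{sp}
\DeclareMathOperator{\diag}{diag}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{A sharp bound on the likelihood ratio of multi-class logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{62J12, 62F25, 68Q32}

\begin{document}

\begin{abstract}
  This paper determines how far the training loss of multi-class
  logistic regression can fall below the loss of the true weights.
  The gap is the log-likelihood ratio statistic, and Wilks' theorem
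  suggests that it has the order of the number of parameters. We find
  its worst-case $(1-\delta)$-quantile over all inputs and all true
  weights, up to absolute constants, for every sample size $n$,
  dimension $d$ and number of classes $K$. For $n\ge dK$ the quantile
  has the order of $\log(1/\delta)$ plus $K$ if $d=1$, plus
  $K\log(K+\log\log 3n)$ if $d=2$, and plus $dK\log(n/d)$ if $d\ge3$.
  The case $K=2$ was recently settled by Chardon, Pathak and
  Zhivotovskiy. We use no regularizer and no bound on the inputs or
  the weights, and the minimum of the loss need not exist.
\end{abstract}

\maketitle

\section{Notation and definitions}
Let $x_1,\ldots,x_n\in\reals^d$ be fixed inputs, and let $W$ be a
$K\times d$ matrix of weights with rows $w_1,\ldots,w_K$. Multi-class
logistic regression assigns sample $i$ to class $j$ with probability
\[ p_{ij}(W)=\frac{e^{\ip{w_j}{x_i}}}{\sum_{k=1}^K e^{\ip{w_k}{x_i}}}. \]
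An intercept, if present, counts as one of the $d$ coordinates. We
assume that the labels $Y_1,\ldots,Y_n$ are independent and that, for
some true weights $W^*$,
\[ \Prob(Y_i=j)=p^*_{ij}:=p_{ij}(W^*). \]
The cross-entropy loss is $\mathcal L(W)=-\sum_i\log p_{iY_i}(W)$. We
study the \emph{log-likelihood ratio statistic}
\[ \Lambda=\sup_W\ell(W),\qquad \ell(W)=\mathcal L(W^*)-\mathcal L(W). \]
It is finite whether or not the supremum is attained.

Two standard facts will be used; see \cite{rychlik} for a derivation.
First, adding one vector to all rows of $W$ does not change
$p_{ij}(W)$. Second, with $p_i=(p_{ij}(W))_j$,
\[ D^2\mathcal L(W)(U,U)=\sum_{i=1}^n (Ux_i)^\top
   \bigl(\diag(p_i)-p_ip_i^\top\bigr)(Ux_i)\ge0, \]
so that $\ell$ is concave.

If $d$, $K$ and $W^*$ are fixed and the inputs are sufficiently
regular, then $2\Lambda$ is asymptotically chi-square with $d(K-1)$
degrees of freedom \cite{wilks}. We ask what replaces this statement
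when nothing is fixed and nothing is assumed about the inputs.

\begin{definition}[Worst-case quantile]
  $Q(n,d,K,\delta)$ is the least $t$ such that
  $\Prob(\Lambda>t)\le\delta$ for all $x_1,\ldots,x_n\in\reals^d$ and
  all $W^*\in\reals^{K\times d}$.
\end{definition}

\begin{theorem}
  \label{thm:main}
  Let
  \[ R=R(n,d,K)=\begin{cases}
      \min\{n,K\}\,\log(2+K/n), & d=1,\\
      \min\{n,K\}\,\log(K+\log\log 3n), & d=2,\\
      \min\{n,dK\}\,\log(K+n/d), & d\ge3.
    \end{cases} \]
  There is an absolute constant $C$ such that for all $n,d\ge1$,
  $K\ge2$ and $0<\delta\le1/20$,
  \[ C^{-1}\bigl(R+\log(1/\delta)\bigr)\le Q(n,d,K,\delta)
     \le C\bigl(R+\log(1/\delta)\bigr). \]
\end{theorem}

Thus the bound $C(dK+\log(1/\delta))$ suggested by Wilks' theorem
holds uniformly \textbf{if and only if $d=1$}. For $d=2$ and two
classes it fails only by a triple logarithm of $n$. With many classes
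it fails by a factor of order $\log K$, already at $n=K$.

Throughout, $C$ denotes an absolute constant which may change from
line to line, and $|\cdot|$ is the Euclidean norm of a vector or an
array. We make no attempt to optimize constants.

\subsection{Related reading}
The closest work is that of Chardon, Pathak and Zhivotovskiy
\cite{cpz}, who studied this worst-case quantile for two classes. Up
to the term $\log(1/\delta)$, they obtained the orders $1$,
$\log\log\log n$ and $d\log(en/d)$ for $d=1$, $d=2$ and $n\ge d\ge3$.
The division into three cases is their discovery, and we claim nothing
new for $K=2$. They also treat Gaussian inputs, which we do not.

If $d=1$ and all $x_i=1$, then $\Lambda/n$ is the relative entropy
between the empirical and the true distribution of a multinomial
sample, for which the order $K+\log(1/\delta)$ follows from
\cite{agrawal}. For general inputs, regret bounds and confidence sets
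for the multi-class model are available when the weights and inputs
are bounded \cite{foster,lee}. Exact asymptotics for Gaussian inputs
with $d$ proportional to $n$ and $K$ fixed are developed in
\cite{sur,tan,asgari}.

We use the classical method of local Hellinger entropy with bracketing
\cite{birge,wong,massart}. For $d\ge3$ the entropy is bounded by a
routine count of the cells of a hyperplane arrangement. The main work
is in dimensions one and two, where this count is too large and the
classes are coupled through the denominator of the soft-max function.
For $d=1$ we show that $O(\log K)$ shifts of the weights decouple the
classes. For $d=2$ we solve one planar problem for each pair of
classes, and combine the solutions at a cost governed by the dimension
$2K$ instead of the number of pairs.

\section{On the meaning of the statistic}
For a learning algorithm, $\Lambda$ measures overfitting: it is the
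amount of training loss which can be removed by fitting the noise in
the labels. For inference, it calibrates the convex set
\[ \bigl\{W:\ \mathcal L(W)\le\inf\mathcal L+t\bigr\}. \]
This set contains $W^*$ exactly when $\Lambda\le t$. Hence
$Q(n,d,K,\delta)$ is the smallest threshold which makes it a
confidence set of level $1-\delta$ for all inputs and true weights.

There is also an interpretation in universal coding. We have
\begin{equation}
  \label{eqn:shtarkov}
  \E e^{\Lambda}=\sum_{y\in\{1,\ldots,K\}^n}\ \sup_W\prod_{i=1}^n p_{iy_i}(W),
\end{equation}
which is the Shtarkov sum of the model \cite{shtarkov}. It is at most
$K^n$, so Markov's inequality gives
\begin{equation}
  \label{eqn:trivial}
  Q(n,d,K,\delta)\le n\log K+\log(1/\delta).
\end{equation}
We use \eqref{eqn:shtarkov} only for small samples. The sum grows like
$\sqrt n$ even for coin tossing, so it cannot yield
Theorem~\ref{thm:main} for $d\le2$ and large $n$.

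\section{From coverings to tail bounds}
\label{sec:cover}
In this section and the next three, the inputs and $W^*$ are fixed. Put
\[ h_i(W)^2=\sum_{j=1}^K\Bigl(\sqrt{p_{ij}(W)}-\sqrt{p^*_{ij}}\Bigr)^2,\qquad
   h(W)^2=\sum_{i=1}^n h_i(W)^2,\qquad \mathcal H_t=\{W: h(W)^2\le t\}. \]
We reduce the upper bounds to the problem of covering $\mathcal H_t$.

\subsection{The spread of an array}
\begin{definition}[Spread]
  If $u=(u_k)$ is a finite family of real functions on a set $A$, then
  \[ \spr(u;A)=\Bigl(\sum_k\bigl(\sup_A u_k-\inf_A u_k\bigr)^2\Bigr)^{1/2}. \]
\end{definition}
Square roots of arrays are taken entrywise. The next lemma allows us
to work with unnormalized probabilities.

\begin{lemma}
  \label{lem:normalize}
  Let $a_{ij}\ge0$ be functions on $A$ with $\sum_j a_{ij}\ge\kappa^2>0$
  for every $i$, and let $q_{ij}=a_{ij}/\sum_k a_{ik}$. Then
  $\spr(\sqrt q;A)\le4\kappa^{-1}\spr(\sqrt a;A)$.
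\end{lemma}
\begin{proof}
  It suffices to consider one $i$. Let $\omega_j$ be the oscillation
  of $\sqrt{a_{ij}}$ on $A$. Let $v$ be the value of
  $(\sqrt{a_{ij}})_j$ at a fixed point of $A$, and $u$ its value at any
  other point. Then
  \[ \left|\frac{u_j}{|u|}-\frac{v_j}{|v|}\right|
     =\left|\frac{u_j-v_j}{|u|}+\frac{v_j}{|v|}\,\frac{|v|-|u|}{|u|}\right|
     \le\frac1\kappa\Bigl(\omega_j+\frac{v_j}{|v|}|\omega|\Bigr). \]
  The right-hand sides form a vector of norm at most $2|\omega|/\kappa$,
  and the oscillation of $\sqrt{q_{ij}}$ is at most twice its $j$-th entry.
\end{proof}

\subsection{The tail bound}
We need the following maximal inequality. Let $\zeta_1,\ldots,\zeta_n$
be independent random elements, not necessarily identically
distributed. Say that a function $f$ has \emph{size at most $u$} if
$\sum_i\E|f(\zeta_i)|^k\le k!\,u^2/2$ for all integers $k\ge2$.

\begin{theorem}[{\cite[Theorem 6.8 and Corollary 6.9]{massart}}]
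  \label{thm:massart}
  Let $\mathcal F$ be a countable class of functions of size at most
  $v$. Suppose that for every $u\in(0,v]$ it is covered by $e^{H(u)}$
  brackets $\{f:f^-\le f\le f^+\}$ with $f^+-f^-$ of size at most $u$.
  Then for every $s>0$, with probability at least $1-e^{-s}$,
  \[ \sup_{f\in\mathcal F}\sum_i\bigl(f(\zeta_i)-\E f(\zeta_i)\bigr)
     \le C\Bigl(\int_0^v\sqrt{H(u)}\,du+H(v)+v\sqrt s+s\Bigr). \]
\end{theorem}
In the notation of \cite{massart} this is the case $b=\varepsilon=1$,
$\sigma=v/\sqrt n$. One may assume $\sigma\le1$ by adding observations
at which all the functions vanish.

In dimension two we will have to disregard some very unlikely labels.
Given a set $\mathcal E$ of pairs $(i,j)$ with
$\sum_{\mathcal E}p^*_{ij}<1$, define
\begin{equation}
  \label{eqn:q}
  m_i(W)=\sum_{j:\,(i,j)\in\mathcal E}p_{ij}(W),\qquad
  q_{ij}(W)=\begin{cases}
    p_{ij}(W)/(1-m_i(W)), & (i,j)\notin\mathcal E,\\
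    0, & (i,j)\in\mathcal E.
  \end{cases}
\end{equation}
Thus $q_{ij}$ is the soft-max over the remaining classes. When
$\mathcal E$ is empty, $q=p$.

\begin{proposition}
  \label{prop:tail}
  There is an absolute constant $C_0\ge1$ with the following property.
  Let $H\ge1$, $t\ge C_0H$ and $\sum_{\mathcal E}p^*_{ij}\le e^{-t}$.
  Suppose that for every $\epsilon\in(0,1]$ the set $\mathcal H_t$ is
  covered by at most $(e/\epsilon)^H$ sets $A$ with
  $\spr(\sqrt q;A)\le\epsilon\sqrt t$. Then
  \begin{equation}
    \label{eqn:tail}
    \Prob\bigl(\Lambda\le t\ \text{ and }\ \{W:\ell(W)\ge0\}\subseteq\mathcal H_t\bigr)
    \ge1-2e^{-t/C_0}.
  \end{equation}
\end{proposition}
\begin{proof}
  For $W\in\mathcal H_t$ let $m=\sum_i m_i(W)$ and
  $\tilde h=|\sqrt{q(W)}-\sqrt{p^*}|$. Then $m\le2h^2+2e^{-t}\le3t$ and
  \[ \bigl|\sqrt{q(W)}-\sqrt{p(W)}\bigr|^2=\sum_i\bigl(2-2\sqrt{1-m_i}\bigr)\le2m. \]
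  By the triangle inequality,
  \begin{equation}
    \label{eqn:compare}
    \tilde h^2\le14t,\qquad h^2\le4(\tilde h^2+m).
  \end{equation}
  Put $\rho_{ij}=\sqrt{q_{ij}(W)/p^*_{ij}}$ and
  $g_W(i,j)=\log\frac{1+\rho_{ij}}2$. We have
  $\frac12\log\rho\le\log\frac{1+\rho}2\le\frac{\rho-1}2$, and the
  second inequality gives $\E\sum_i g_W(i,Y_i)\le-\tilde h^2/4$. Let
  \[ S=\sup_{W\in\mathcal H_t}\sum_i\bigl(g_W(i,Y_i)-\E g_W(i,Y_i)\bigr). \]
  With probability at least $1-e^{-t}$ no pair $(i,Y_i)$ lies in
  $\mathcal E$. In that case, for all $W\in\mathcal H_t$,
  \begin{equation}
    \label{eqn:basic}
    \ell(W)=\sum_i\bigl(2\log\rho_{iY_i}+\log(1-m_i)\bigr)
    \le4S-\tilde h^2-m\le4S-h(W)^2/4.
  \end{equation}

  We bound $S$ by Theorem~\ref{thm:massart} with $\zeta_i=(i,Y_i)$. By
  continuity, the supremum may be restricted to a countable set. If
  $0\le\rho^-\le\rho^+$ and $u=\log\frac{1+\rho^+}{1+\rho^-}$, then for
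  $k\ge2$,
  \[ u^k\le\frac{k!}2(e^u-1)^2\le\frac{k!}2(\rho^+-\rho^-)^2. \]
  Comparing $\rho_{ij}$ with $1$ shows that $g_W$ has size at most
  $\tilde h\le4\sqrt t$. Taking for $\rho^\pm$ the supremum and infimum
  of $\rho_{ij}$ over a set $A$ gives a bracket of size at most
  $\spr(\sqrt q;A)$. With $s=t/C_0$ we obtain, with probability at least
  $1-e^{-t/C_0}$,
  \[ S\le C\bigl(\sqrt{tH}+H+\sqrt{ts}+s\bigr)\le t/32, \]
  provided that $C_0$ is large enough.

  On both events, \eqref{eqn:basic} gives $\ell\le t/8$ on
  $\mathcal H_t$, and $\ell<0$ wherever $h^2=t$. If
  $W\notin\mathcal H_t$, the segment from $W^*$ to $W$ contains a point
  with $h^2=t$. Since $\ell$ is concave and $\ell(W^*)=0$, it follows
  that $\ell(W)<0$.
\end{proof}

\section{The bound in arbitrary dimension}
We call an equation between affine functions a \emph{cut}. The
\emph{cells} of a family of cuts are the sets on which the difference
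of the two sides of each cut has a prescribed sign in $\{-,0,+\}$. The
maximal number $F(m,D)$ of nonempty cells of $m$ cuts in $\reals^D$
satisfies $F(m,D)\le F(m-1,D)+2F(m-1,D-1)$. This gives the classical
estimate
\begin{equation}
  \label{eqn:cells}
  F(m,D)\le\sum_{k\le D}2^k\binom mk\le\bigl(2e(1+m/D)\bigr)^D.
\end{equation}

\subsection{The covering for a single sample}
\begin{lemma}
  \label{lem:row}
  Fix a sample $i$, a set $\mathcal E$ as in \eqref{eqn:q}, and
  $\gamma\in(0,1]$. There are at most $(2K/\gamma)^C$ cuts in the space
  of weights such that every $\sqrt{q_{ij}}$ oscillates by at most
  $2\gamma$ on each cell.
\end{lemma}
\begin{proof}
  Let $B$ be the least multiple of $\gamma$ with $B\ge\log(K/\gamma^2)$.
  Take the cuts $\ip{w_k-w_j}{x_i}=r$ for all $j,k$ and all
  $r\in\gamma\mathbb Z\cap[-B,B]$. Let $W,W'$ lie in one cell and let
  $(i,j)\notin\mathcal E$. We have
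  \[ 1/q_{ij}(W)=\sum_{k:\,(i,k)\notin\mathcal E}e^{\ip{w_k-w_j}{x_i}}. \]
  If some exponent exceeds $B$, then $q_{ij}\le\gamma^2$ at both points.
  Otherwise each term is either less than $\gamma^2/K$, or at most
  $e^\gamma$ times the corresponding term at $W'$. Hence
  $1/q_{ij}(W)\le e^\gamma/q_{ij}(W')+\gamma^2\le(1+3\gamma)/q_{ij}(W')$,
  and so $\sqrt{q_{ij}(W')}\le\sqrt{q_{ij}(W)}+2\gamma$.
\end{proof}

\subsection{The covering for arbitrary sample size}
Let $n\ge dK$, $t\ge d$ and $\mathcal E=\emptyset$. Apply
Lemma~\ref{lem:row} to every sample with
$\gamma=\frac\epsilon2\sqrt{d/(nK)}$. On each cell the squared spread
of $\sqrt p$ is at most $4nK\gamma^2\le\epsilon^2t$. There are at most
$n(2K/\gamma)^C$ cuts in dimension $dK$. Since $2\le K\le n/d$,
formula \eqref{eqn:cells} bounds the number of cells by
$(n/(d\epsilon))^{CdK}$. Thus we may take $H=CdK\log(n/d)$ in
Proposition~\ref{prop:tail}.

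\begin{corollary}
  \label{cor:general}
  If $n\ge dK$, then \eqref{eqn:tail} holds for all $t\ge CdK\log(n/d)$.
\end{corollary}

\section{The case of one feature}
For $d=1$ we can afford only a constant amount of entropy per class.
The numerator $e^{w_jx_i}$ of the soft-max is monotone in $w_j$, which
would suffice if there were no denominator. We first prove a covering
lemma for monotone functions which share a few shift parameters, and
then bring the soft-max to this form.

\subsection{An abstract class of monotone arrays}
A \emph{chain} is a set of vectors, any two of which are comparable in
the coordinatewise order. The coordinatewise infimum and supremum of a
bounded chain lie in its closure. Therefore its spread equals its diameter.

\begin{lemma}
  \label{lem:chain}
  A chain contained in a ball of radius $\rho$ can be split into at
  most $1+4\rho^2/\eta^2$ consecutive pieces of spread at most $\eta$.
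\end{lemma}
\begin{proof}
  Let $u_0$ be the infimum. For $u\le u'$ in the chain we have
  $|u'-u|^2\le|u'-u_0|^2-|u-u_0|^2$, and also $|u-u_0|\le2\rho$. Split
  the chain according to the value of $\lfloor|u-u_0|^2/\eta^2\rfloor$.
\end{proof}

\begin{lemma}
  \label{lem:shift}
  Let each sample $i$ have a group $g(i)\in\{1,\ldots,G\}$ and a
  non-decreasing function $\phi_i:\reals\to\reals$. For
  $(w,\alpha)\in\reals^K\times\reals^G$ put
  \[ u_{ij}=\phi_i(w_j-\alpha_{g(i)}). \]
  Fix an array $v=(v_{ij})$ and $T>0$, and let
  $\mathcal U=\{(w,\alpha):|u-v|^2\le T\}$. For every
  $\epsilon\in(0,1]$, the set $\mathcal U$ is covered by at most
  $(2/\epsilon)^{CK}(KG/\epsilon)^{CG}$ sets on which $u$ has spread at
  most $3\epsilon\sqrt T$.
\end{lemma}
\begin{proof}
  \textbf{Step 1: Rounding.} Fix a class $j$ and a group $g$. Call
  $s\in\reals$ admissible if $\sum_{g(i)=g}(\phi_i(s)-v_{ij})^2\le T$.
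  The vectors $(\phi_i(s))_{g(i)=g}$ form a chain. Lemma~\ref{lem:chain}
  with $\eta^2=\epsilon^2T/(KG)$ splits the admissible numbers into at
  most $1+4KG/\epsilon^2$ consecutive pieces. Let $\Gamma_{jg}$ be the
  set of suprema of all pieces but the last. The signs of $s-\gamma$,
  $\gamma\in\Gamma_{jg}$, determine the piece of an admissible $s$, and
  increasing these signs can only lead to a later piece.

  On $\mathcal U$ every $w_j-\alpha_g$ is admissible. Let $u^-_{ij}$
  and $u^+_{ij}$ be the infimum and supremum of $\phi_i$ over the piece
  which contains $w_j-\alpha_{g(i)}$. Then $u^-\le u\le u^+$ and
  $|u^+-u^-|\le\epsilon\sqrt T$.

  \textbf{Step 2: The shifts.} In the space of $\alpha$, take the cuts
  $\alpha_g+\gamma=\alpha_{g'}+\gamma'$ for all $j,g,g'$ and all
  $\gamma\in\Gamma_{jg}$, $\gamma'\in\Gamma_{jg'}$. By
  \eqref{eqn:cells} they have at most $(KG/\epsilon)^{CG}$ cells.
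  Restrict $\alpha$ to one cell. For each $j$, the order of the numbers
  $\alpha_g+\gamma$, $\gamma\in\Gamma_{jg}$, $g\le G$, is now fixed,
  including ties. The position of $w_j$ in this ordered list determines
  the vector
  \[ V_j=(u^-_{ij},u^+_{ij})_{i\le n}\in\reals^{2n}, \]
  and $V_j$ is coordinatewise non-decreasing in the position. Hence the
  possible values of $V_j$ form a chain.

  \textbf{Step 3: The classes.} Let $\bar v_j=(v_{ij},v_{ij})_{i\le n}$.
  Then $\sum_j|V_j-\bar v_j|^2\le8T$, so the integers
  $k_j=\lceil K|V_j-\bar v_j|^2/T\rceil$ have sum at most $9K$. There
  are at most $2^{10K}$ such sequences. Fix one, and split the $j$-th
  chain into at most $1+4k_j/\epsilon^2$ pieces of spread at most
  $\epsilon\sqrt{T/K}$. By the inequality of arithmetic and geometric
  means, there are at most $(37/\epsilon^2)^K$ ways to choose a piece
  for every $j$. On each resulting set, $u^-$ and $u^+$ have spread at
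  most $\epsilon\sqrt T$. Together with Step 1, this bounds the spread
  of $u$ by $3\epsilon\sqrt T$.
\end{proof}

\subsection{The choice of shifts}
Let $d=1$, $t\ge K$ and $\mathcal E=\emptyset$. Samples with $x_i=0$
contribute nothing to the spread. The positive and negative inputs can
be covered separately, and the two coverings intersected. By symmetry,
we may therefore assume $0<x_1\le\cdots\le x_n$. By shift invariance we
may assume $\max_jw_j=\max_jw_j^*=0$. Then
\[ Z_i=\sum_je^{w_jx_i}\qquad\text{and}\qquad Z^*_i=\sum_je^{w^*_jx_i} \]
lie in $[1,K]$ and are non-increasing in $i$.

Divide the samples into the blocks $I_b=\{i:\lfloor\log Z_i^*\rfloor=b\}$.
These are intervals, and at most $B=\lfloor\log K\rfloor+1$ of them are
nonempty. If $r$ is the last sample of $I_b$, then
$p^*_{ij}\ge p^*_{rj}/e$ for all $i\in I_b$ and all $j$.

Given $W\in\mathcal H_t$, let $\Delta_j=w_j-w_j^*$, and let $\alpha_b$
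be a median of $j\mapsto\Delta_j$ under the distribution $(p^*_{rj})_j$.
Then for \emph{every} $i\in I_b$,
\begin{equation}
  \label{eqn:median}
  \sum_{j:\,\Delta_j\le\alpha_b}p^*_{ij}\ge\frac1{2e},\qquad
  \sum_{j:\,\Delta_j\ge\alpha_b}p^*_{ij}\ge\frac1{2e}.
\end{equation}
Put $c_i=\log(Z_i/Z_i^*)-\alpha_bx_i$, so that
\[ p_{ij}(W)=p^*_{ij}\exp\bigl((\Delta_j-\alpha_b)x_i-c_i\bigr). \]
Summing over $j$ and using the second inequality of \eqref{eqn:median},
we find $e^{c_i}\ge1/(2e)$, so $c_i\ge-2$. Using the first inequality
when $c_i\ge0$ and the second when $c_i\le0$, we find
$h_i^2\ge(1-e^{-|c_i|/2})^2/(2e)$. Consequently
\begin{equation}
  \label{eqn:c}
  \min\{1,|c_i|\}\le6h_i.
\end{equation}

Call $i\in I_b$ \emph{regular} if $\log Z_i-\alpha_bx_i\le b+2$. A
regular sample has $|c_i|\le2$. An irregular sample has $c_i>1$, so by
\eqref{eqn:c} there are at most $36t$ irregular samples. The function
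$x\mapsto\log\sum_je^{w_jx}-\alpha_bx$ is convex, and hence the regular
samples of each block form an interval. Define
\begin{equation}
  \label{eqn:a}
  a_{ij}=\begin{cases}
    e^{(w_j-\alpha_b)x_i}/Z_i^*, & i\in I_b\text{ regular},\\
    e^{w_jx_i-\lfloor\log Z_i\rfloor}, & i\text{ irregular}.
  \end{cases}
\end{equation}
In both cases $p_{ij}(W)=a_{ij}/\sum_ka_{ik}$. The sum $\sum_ka_{ik}$
equals $e^{c_i}\ge e^{-2}$ in the first case, and lies in $[1,e)$ in the
second. By \eqref{eqn:c}, the distance between $(\sqrt{a_{ij}})_j$ and
$(\sqrt{p^*_{ij}})_j$ is at most $|e^{c_i/2}-1|+h_i\le13h_i$ in the first
case, and at most $\sqrt{e+1}\le12h_i$ in the second. Thus
\[ |\sqrt a-\sqrt{p^*}|^2\le169\,t. \]

Define the \emph{type} of $W$ to be its set of irregular samples,
together with the integers $\lfloor\log Z_i\rfloor$ at those samples.
In each block the regular interval is either empty or determined by
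the numbers of samples omitted at its two ends. The integers form a
monotone sequence of length at most $36t$ with $B$ possible values.
Hence there are at most $(36t+2)^{3B}$ types.

For a fixed type, \eqref{eqn:a} shows that $u=\sqrt a$ has the form
required in Lemma~\ref{lem:shift}. There is one group for the regular
samples of each block, and one more, with shift $0$, for all irregular
samples. We apply that lemma with $G=B+1$, $v=\sqrt{p^*}$ and $T=169t$,
and then Lemma~\ref{lem:normalize} with $\kappa=1/e$. After rescaling
$\epsilon$ by an absolute constant, we have covered $\mathcal H_t$ by at most
\[ (36t+2)^{3B}\,(2/\epsilon)^{CK}\,(KG/\epsilon)^{CG} \]
sets on which $\sqrt p$ has spread at most $\epsilon\sqrt t$. Since
$G\log(KG)\le CK$ and $K\le t$, we may take $H=C(K+\log^2t)$ in
Proposition~\ref{prop:tail}.

\begin{corollary}
  \label{cor:one}
  If $d=1$, then \eqref{eqn:tail} holds for all $t\ge CK$.
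\end{corollary}

\subsection{Fewer samples than classes}
\begin{proposition}
  \label{prop:few}
  If $d=1$ and $n\le K$, then $\E e^\Lambda\le C^n\binom Kn$.
\end{proposition}
\begin{proof}
  Each $y$ in \eqref{eqn:shtarkov} takes its values in some set of $n$
  classes, and deleting the other classes increases its likelihood. So
  it suffices to bound the Shtarkov sum for $n$ classes by $C^n$. This
  sum is at most the product of the sums for the positive, negative and
  zero inputs, and the last factor is $1$. Consider therefore at most
  $n$ positive inputs in increasing order, and normalize $\max_jw_j=0$.

  The integers $k_i=\lfloor\log Z_i\rfloor$ form a monotone sequence in
  $\{0,\ldots,n-1\}$, so there are at most $4^n$ possibilities for them.
  The array $a_{ij}=e^{w_jx_i-k_i}$ dominates $p_{ij}(W)$ and has total
  sum at most $en$. Keeping the $k_i$ fixed, increase each $w_j$ until
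  $\sum_ia_{ij}$ is an integer. The new array $\bar a$ has total sum at
  most $4n$. It is determined by the $k_i$ and these $n$ positive
  integers, so there are at most $4^n\binom{4n}n\le64^n$ such arrays.
  For each of them,
  $\sum_y\prod_i\bar a_{iy_i}=\prod_i\sum_j\bar a_{ij}\le e^{4n}$.
\end{proof}

\section{The case of two features}
Let $d=2$. For each sample choose a class $b(i)$ which maximizes
$p^*_{ij}$, and consider the odds
\[ a_{ij}(W)=\exp\ip{w_j-w_{b(i)}}{x_i},\qquad a^*_{ij}=a_{ij}(W^*). \]
Then $a_{ib(i)}=1$ and $p^*_{ij}\le a^*_{ij}\le1$. For $j\ne b=b(i)$ we
have the identity
\[ \sqrt{p^*_{ib}}\,\bigl(\sqrt{a_{ij}}-\sqrt{a^*_{ij}}\bigr)
   =\sqrt{a_{ij}}\,\bigl(\sqrt{p^*_{ib}}-\sqrt{p_{ib}}\bigr)
    +\bigl(\sqrt{p_{ij}}-\sqrt{p^*_{ij}}\bigr). \]
Since $p^*_{ib}\ge1/K$, the Cauchy--Schwarz inequality yields
\begin{equation}
  \label{eqn:odds}
  \frac{\bigl(\sqrt{a_{ij}}-\sqrt{a^*_{ij}}\bigr)^2}{1+a_{ij}}\le K\,h_i(W)^2.
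\end{equation}
The left-hand side depends on $W$ only through the planar vector
$w_j-w_b$. The resulting planar problem is solved by the next lemma,
which is proved in Appendix~\ref{app:planar}.

\begin{lemma}[The planar lemma]
  \label{lem:planar}
  Let $T\ge2$ and $1\le\log L\le e^T$. Let $(x_i)_{i\in I}$ be a finite
  family in $\reals^2$, and let $\theta^*\in\reals^2$ satisfy
  $-L\le\ip{\theta^*}{x_i}\le0$ for all $i$. Put
  $a_i(\theta)=e^{\ip{\theta}{x_i}}$, $\mu_i=a_i(\theta^*)$ and
  \[ \Theta=\Bigl\{\theta\in\reals^2:\
     \sum_{i\in I}\frac{(\sqrt{a_i(\theta)}-\sqrt{\mu_i})^2}{1+a_i(\theta)}\le T\Bigr\}. \]
  There are sets $J,E\subseteq I$, with $|J|\le CT$ and
  $\sum_{i\in E}\mu_i\le e^{-T}$, such that the following holds. For
  every $\gamma\in(0,1]$ there are at most $(\gamma^{-1}T\log L)^C$ cuts
  in $\reals^2$ such that $(\sqrt{a_i})_{i\notin J\cup E}$ has spread at
  most $\gamma$ on the intersection of $\Theta$ with any cell.
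\end{lemma}

Let $t\ge C_1K\log(K+\log\log3n)$, where $C_1$ is a large absolute
constant, and set
\[ T=Kt,\qquad L=2t+\log n. \]
Then $1\le\log L\le t+\log\log3n\le e^T$. For each ordered pair of
distinct classes $(b,j)$, apply Lemma~\ref{lem:planar} to
\[ I_{bj}=\{i:\ b(i)=b,\ a^*_{ij}\ge e^{-L}\},\qquad \theta^*=w_j^*-w_b^*, \]
obtaining $\Theta_{bj}$, $J_{bj}$ and $E_{bj}$. By \eqref{eqn:odds},
every $W\in\mathcal H_t$ satisfies $w_j-w_b\in\Theta_{bj}$.

Let $\mathcal E$ consist of the pairs $(i,j)$ with $j\neq b(i)$ for which
$a^*_{ij}<e^{-L}$ or $i\in E_{b(i)j}$. Then
\[ \sum_{\mathcal E}p^*_{ij}\le nKe^{-L}+K^2e^{-T}\le e^{-t}. \]
Let $J$ be the union of the sets $J_{bj}$, so that $|J|\le CK^3t$. In the
space of weights we take two families of cuts, with the same $\gamma$:
\begin{enumerate}
\item for every $i\in J$, the cuts of Lemma~\ref{lem:row};
\item for every $(b,j)$, the cuts of Lemma~\ref{lem:planar}, with
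  $\theta=w_j-w_b$.
\end{enumerate}
Consider the squared spread of $\sqrt q$ on the intersection of
$\mathcal H_t$ with a cell. The samples in $J$ contribute at most
$4K|J|\gamma^2$. For the other samples, $q_{ij}$ is obtained by
normalizing the odds $a_{ij}$ with $(i,j)\notin\mathcal E$, whose sum is
at least $a_{ib(i)}=1$. By Lemma~\ref{lem:normalize}, they contribute at
most $16K^2\gamma^2$. With $\gamma=\epsilon/(CK^2)$ the total is at most
$\epsilon^2t$.

Since $K\le t$, there are at most $(\epsilon^{-1}t\log L)^C$ cuts in all.
They lie in a space of dimension $2K$, so by \eqref{eqn:cells} we may take
\[ H=CK\log(t\log L)\le CK\log(t/K)+CK\log(K+\log\log3n). \]
If $C_1$ is large enough, then $t\ge C_0H$, and Proposition~\ref{prop:tail}
applies.

\begin{corollary}
  \label{cor:two}
  If $d=2$, then \eqref{eqn:tail} holds for all
  $t\ge CK\log(K+\log\log3n)$.
\end{corollary}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
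  If $d=1$ and $n\le K$, use Proposition~\ref{prop:few}, Markov's
  inequality and $\binom Kn\le(eK/n)^n$. If $d=2$ and $n\le K$, or if
  $d\ge3$ and $n\le dK$, use \eqref{eqn:trivial}. In the remaining cases
  use Corollary~\ref{cor:one}, \ref{cor:two} or \ref{cor:general} with
  $t=C(R+\log(1/\delta))$.
\end{proof}

\begin{remark}
  The proof also controls the fitted probabilities. With probability at
  least $1-\delta$, every $W$ with $\mathcal L(W)\le\mathcal L(W^*)$
  satisfies $h(W)^2\le C(R+\log(1/\delta))$. This is part of
  \eqref{eqn:tail}, and in the three small-sample cases it follows from
  $h^2\le2n\le3R$.
\end{remark}

\section{Inputs which attain the bound}
We now prove the lower bound in Theorem~\ref{thm:main}. If
$\Prob(\Lambda\ge s)>\delta$ for some inputs and weights, then $Q\ge s$.
Zero inputs do not affect $\Lambda$, so we may use fewer than $n$ samples.

Take a single nonzero input, and weights under which class $1$ has
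probability $2\delta$. If this class is observed, then
$\Lambda=\log(1/(2\delta))$. Hence
\[ Q\ge\tfrac12\log(1/\delta)\ge1. \]
It remains to prove $Q\ge R/C$, and this is already done whenever $R$ is
bounded by an absolute constant.

The inequality $\log s\le s-1$ separates the classes. If $\Delta$ has
rows $\Delta_j$, then
\[ \ell(W^*+\Delta)=\sum_i\Bigl(\ip{\Delta_{Y_i}}{x_i}
   -\log\sum_jp^*_{ij}e^{\ip{\Delta_j}{x_i}}\Bigr)\ge\sum_j\Psi_j(\Delta_j), \]
where
\begin{equation}
  \label{eqn:psi}
  \Psi_j(\xi)=\sum_{i:\,Y_i=j}\ip{\xi}{x_i}
  -\sum_ip^*_{ij}\bigl(e^{\ip{\xi}{x_i}}-1\bigr).
\end{equation}
Thus $\Lambda\ge\sum_j\sup\Psi_j$, and every term is at least $\Psi_j(0)=0$.

\subsection{One feature}
Take $W^*=0$ and $m=\min\{n,\lfloor K/2\rfloor\}$ inputs equal to $1$.
The model approximates the uniform distribution on the observed classes
arbitrarily well. Therefore, for all labels,
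$\Lambda\ge m\log(K/m)\ge R/6$.

\subsection{Two features}
\begin{lemma}
  \label{lem:parabola}
  Let $M\ge2$ be an integer, and let every nonzero input be one of the
  points $z_l=(M^l,M^{2l})$, $l=1,\ldots,M$. Suppose that class $j$
  satisfies $\sum_{i:\,x_i=z_l}p^*_{ij}\le5/M$ for every $l$, and is the
  label of some nonzero input. Then $\sup\Psi_j\ge\log M-11$.
\end{lemma}
\begin{proof}
  Let $k$ be the largest index such that label $j$ is observed at $z_k$,
  and take $\xi=(2M^{-k},-M^{-2k})\log M$. Then
  $\ip{\xi}{z_l}=(2u-u^2)\log M$ with $u=M^{l-k}$. This number equals
  $\log M$ for $l=k$, lies in $[0,2/e]$ for $l<k$, and is non-positive
  for $l>k$. Hence the first sum in \eqref{eqn:psi} is at least $\log M$,
  and the second is at most $5+5(e^{2/e}-1)\le11$.
\end{proof}

Let $M=\max\{K,\lfloor\sqrt{\log\log3n}\rfloor\}$. Then
$K+\log\log3n\le M+(M+1)^2\le M^4$, so that $R\le4\min\{n,K\}\log M$. We
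may assume $\log M\ge22$, since otherwise $R$ is bounded. It suffices to
arrange that, with probability at least $1/2$, Lemma~\ref{lem:parabola}
applies to at least $\min\{n,K\}/8$ classes. This gives $Q\ge R/64$.

\smallskip
\noindent\textbf{Case $M=K$:} Take $W^*=0$ and the inputs
$z_1,\ldots,z_m$, where $m=\min\{n,\lceil K/4\rceil\}$. The expected
number of samples which repeat an earlier label is at most
$m(m-1)/(2K)\le m/8$. By Markov's inequality, at least $m/2$ distinct
classes are observed with probability at least $3/4$.

\smallskip
\noindent\textbf{Case $M>K$:} Take $w^*_K=0$ and $w_j^*=(-1,0)$ for $j<K$,
and repeat the input $z_l$ exactly $\lceil4\exp(M^l)/M\rceil$ times. Since
$M^M\le\frac12e^{M^2}\le\frac12\log3n$, the number of samples used is at
most $5\exp(M^M)\le5\sqrt{3n}\le n$. At $z_l$, each class $j<K$ has
probability between $\frac12\exp(-M^l)$ and $\exp(-M^l)$. Thus
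\[ \frac2M\le\sum_{i:\,x_i=z_l}p^*_{ij}\le\frac5M. \]
Such a class is absent from the nonzero inputs with probability at most
$e^{-2}$. By Markov's inequality, at least $(K-1)/2$ of these classes are
observed with probability at least $1/2$.

\subsection{Three or more features}
If $n=1$, a nonzero input and $W^*=0$ give $\Lambda=\log K\ge R/2$. Let
$n\ge2$. We use the neighborliness of the moment curve \cite{gale}. Put
\[ x_i=(1,i,\ldots,i^{d-1}),\qquad
   r=\Bigl\lfloor\frac{d-1}2\Bigr\rfloor\ge\frac d4,\qquad
   \pi=\min\Bigl\{\frac r{2n},\frac1{2K}\Bigr\}. \]
Using the first coordinate, choose $W^*$ so that $p^*_{ij}=\pi$ for all
$i$ and all $j<K$.

Suppose that a class $j<K$ is observed $N_j$ times, where $1\le N_j\le r$.
The polynomial
\[ s\longmapsto\Bigl(1-\prod_{i:\,Y_i=j}(s-i)^2\Bigr)\log\frac1\pi \]
has degree at most $d-1$. It equals $\log(1/\pi)$ at the samples of class
$j$, and is non-positive at all other samples. Taking for $\xi$ its vector
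of coefficients, and using $1/\pi\ge\max\{4,K+n/d\}$, we obtain
\[ \sup\Psi_j\ge N_j\bigl(\log(1/\pi)-1\bigr)\ge\tfrac14N_j\log(K+n/d). \]
Hence $\Lambda\ge\frac14V\log(K+n/d)$, where $V$ is the sum of those
$N_j$, $j<K$, which do not exceed $r$.

The sum of all $N_j$, $j<K$, is binomial with mean $\nu=n(K-1)\pi$, and
$\nu\ge\max\{1/2,\min\{n,dK\}/16\}$. Therefore
$\E V^2\le\nu+\nu^2\le3\nu^2$. Given $Y_i=j<K$, the probability that at
least $r$ other samples have label $j$ is at most $n\pi/r\le1/2$.
Therefore $\E V\ge\nu/2$. By the Paley--Zygmund inequality,
\[ \Prob(V\ge\nu/10)\ge\Bigl(\frac45\Bigr)^2\frac{(\E V)^2}{\E V^2}
   \ge\frac4{75}>\frac1{20}. \]
Thus $Q\ge R/640$. This completes the proof of Theorem~\ref{thm:main}.

\appendix
\section{Proof of the planar lemma}
\label{app:planar}
In the notation of Lemma~\ref{lem:planar}, write
\[ s_i=-\ip{\theta^*}{x_i}\in[0,L],\qquad f_i=\ip{\theta-\theta^*}{x_i}, \]
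so that $\mu_i=e^{-s_i}$ and $a_i=\mu_ie^{f_i}$. Call a point \emph{heavy}
if $s_i\le1$, and \emph{light} otherwise. Let $r=\lfloor25T\rfloor+1$.
Throughout, $\theta$ ranges over $\Theta$.

\smallskip
\noindent\textbf{Step 1: The set $J$.} A heavy point with $|f_i|>1$
contributes at least
\[ \frac1e\,\frac{(e^{f_i/2}-1)^2}{1+e^{f_i}}
   =\frac1e\Bigl(1-\frac1{\cosh(f_i/2)}\Bigr)\ge\frac1{25} \]
to the sum defining $\Theta$. So there are fewer than $r$ such points.
Repeat the following $r$ times: among the heavy points not yet in $J$,
choose a basis of their span with the largest volume, and put it in $J$.
By Cramer's rule, every remaining heavy point is a combination of each of
these bases with coefficients in $[-1,1]$; these are the barycentric
spanners of \cite{awerbuch}. For each $\theta$, one of the $r$ bases has
$|f_i|\le1$ at all its points. Hence $|f_i|\le2$ for all heavy $i\notin J$.

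If there are light points, then $\theta^*\ne0$. Fix vectors $u$ and
$u'\ne0$ with $\ip{\theta^*}{u}=-1$ and $\ip{\theta^*}{u'}=0$. Write each
light point as $x_i=s_i(u+z_iu')$, and order the light points by $z_i$,
breaking ties arbitrarily. A light point with $a_i>1$ contributes at
least $(1-e^{-1/2})^2/2\ge1/25$, so there are fewer than $r$ of them. They
form an initial or a final segment, because $\ip{\theta}{u+zu'}$ is affine
in $z$. Put the first $r$ and the last $r$ light points in $J$.

Now $|J|\le4r$, and $a_i\le e^2$ for all $i\notin J$. Consequently
\begin{equation}
  \label{eqn:poisson}
  \sum_{i\notin J}\mu_i\bigl(e^{f_i/2}-1\bigr)^2\le9T.
\end{equation}

\smallskip
\noindent\textbf{Step 2: The set $E$.} Divide the light points outside $J$
into \emph{shells} on which $s<s_i\le(1+1/T)s$, where $s$ runs through the
powers $(1+1/T)^k$, $k\ge0$. At most $3T\log L$ shells are nonempty.
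Within a shell,
\[ f_i=\frac{s_i}s\,\varphi(z_i),\qquad
   \varphi(z)=s\,\ip{\theta-\theta^*}{u+zu'}. \]
Let $\tau_i^-$ be the sum of $\mu_k$ over the points of the shell up to and
including $i$, and let $\tau_i^+$ be the sum over the points from $i$
onward. Put $\tau_i=\min\{\tau_i^-,\tau_i^+\}$.

The function $\varphi$ is monotone. Hence on one side of $i$, including
$i$ itself, every $f_k$ has the sign of $\varphi(z_i)$ and at least its
modulus, unless $\varphi(z_i)=0$. In either case \eqref{eqn:poisson} gives
\begin{equation}
  \label{eqn:depth}
  \bigl|e^{\varphi(z_i)/2}-1\bigr|\le3\sqrt{T/\tau_i}.
\end{equation}
Let $E$ consist of the points with $\tau_i<e^{-4T}$. Their total weight is
at most $2e^{-4T}$ in each shell, so
$\sum_E\mu_i\le6Te^{-3T}\le e^{-T}$.

Call a point of a shell \emph{central} if $\tau_i\ge36T$, and \emph{outer}
if $e^{-4T}\le\tau_i<36T$. By \eqref{eqn:depth}, a central point has
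$|f_i|\le3$. An outer point has $e^{\varphi(z_i)}\le81T/\tau_i\le e^{7T}$,
and therefore $f_i\le\varphi(z_i)+7$. Thus, at outer points,
\[ \max\{\mu_i,a_i\}\le F_i:=81e^7\,T\mu_i/\tau_i. \]
For consecutive points of a shell we have
$\mu_i/\tau_i^-\le\log(\tau_i^-/\tau_{i-1}^-)$. So the sum of
$\mu_i/\tau_i^-$ over the points with $e^{-4T}\le\tau_i^-<36T$ is at most
$1+\log(36Te^{4T})$. The same holds for $\tau^+$. Hence, in every shell,
\begin{equation}
  \label{eqn:envelope}
  \sum_{i\text{ outer}}F_i\le CT^2.
\end{equation}

\smallskip
\noindent\textbf{Step 3: Cuts for the heavy and central points.} Fix
$\beta\in(0,1]$. Let $I_0$ consist of the central points of all shells and
the heavy points outside $J$. On $I_0$ we have $|f_i|\le3$, hence
$|f_i|\le4|e^{f_i/2}-1|$. By \eqref{eqn:poisson}, the vector
$(\sqrt{\mu_i}f_i)_{i\in I_0}$ has norm at most $12\sqrt T$. It lies in a
fixed subspace of dimension at most two, and its coordinates in an
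orthonormal basis of that subspace are affine in $\theta$.

Cut each coordinate at the multiples of $\beta$ in
$[-12\sqrt T,12\sqrt T]$. On the intersection of $\Theta$ with a cell,
this vector has spread at most $2\beta$. The function $e^{f/2}$ is
$3$-Lipschitz on $[-3,3]$, so $(\sqrt{a_i})_{i\in I_0}$ has spread at most
$6\beta$.

\smallskip
\noindent\textbf{Step 4: Cuts for the outer points.} Go through the outer
points of one shell in order. Mark the first, the last, and every point at
which the running sum of $F_i$ reaches or passes a new multiple of
$\beta^3$. By \eqref{eqn:envelope} there are at most $CT^2/\beta^3$ marks.
The outer points strictly between two consecutive marks form a
\emph{gap}, on which the sum of $F_i$ is less than $\beta^3$.

Let $B$ be the least multiple of $\beta$ with $B\ge7T+2\log(1/\beta)$. The
grid $\beta\mathbb Z\cap[-B,B]$ divides the line into $4B/\beta+3$ pieces:
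its points, the open intervals between them, and two rays. Cut
$\varphi(z_i)$ at every grid point, for every marked $i$. On a cell, the
piece containing $\varphi(z_i)$ is fixed for every mark. Since $\varphi$ is
monotone, at most $4B/\beta+2$ gaps have their two ends in different
pieces. The points of these gaps contribute at most
\[ (4B/\beta+2)\,\beta^3\le CT\beta \]
to the squared spread of $\sqrt a$ on the intersection of the cell with
$\Theta$.

For every other outer point, $\varphi(z_i)$ stays in a single piece. This
piece is not the upper ray, because $\varphi(z_i)\le7T$. If it is bounded,
then $f_i$ varies by at most $2\beta$, and $\sqrt{a_i}$ varies by at most
$\beta\sqrt{F_i}$. If it is the lower ray, then
$\sqrt{a_i}\le e^{-B/2}\sqrt{\mu_i}\le\beta\sqrt{F_i}$. By
\eqref{eqn:envelope}, these points contribute at most $CT^2\beta^2$.

Finally, take the cuts of Step 3 together with those of all shells. The
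squared spread of $(\sqrt{a_i})_{i\notin J\cup E}$ is at most
$C\beta T^3\log L$. The choice $\beta=\gamma^2/(CT^3\log L)$ makes this at
most $\gamma^2$, and the number of cuts is then at most
$(\gamma^{-1}T\log L)^C$. The sets $J$ and $E$ do not depend on $\gamma$.
\qed

\end{document}
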